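\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\dH}{d_H}

\title{Quantum Algorithms for Many Copies of a Mixed State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many calls to a quantum subroutine and its inverse are needed to obtain $N$ independent copies of its output. The output is an unknown mixed state in dimension $d$, and the subroutine may leave garbage of any size.

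For every probability distribution $p$, we prove that the answer is $\Theta\bigl(\sqrt{N\sum_a\min\{d,Np_a\}}\bigr)$ when the spectrum of the state is within a factor of 2 of $p$ and the error is a small constant. For states of rank $r$, the answer is $\Theta(\min\{N,\sqrt{drN}\})$. Hence, whatever can be done with $S$ copies of such a state can be done with $O(\sqrt{drS})$ queries.

The algorithm is a feasible solution to the adversary bound for state-generating oracles, built out of coherent states.
\end{abstract}

\section{Introduction}
Belovs~\cite{bel19} proved that two probability distributions $p$ and $q$ can be told apart with $\Theta(1/\dH(p,q))$ calls to a quantum subroutine that samples from one of them, where $\dH$ is Hellinger distance. Classically, one needs $\Theta(1/\dH(p,q)^2)$ samples. For this task, then, $T$ queries are worth $T^2$ samples. In this paper we ask whether such an exchange can be carried out literally, before the task is known and before anything is measured. Can we obtain many more independent outputs of a subroutine than the number of times we run it?

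\paragraph{Models.}
The model advocated in~\cite{bel19} is an oracle generating a state $\sum_a\sqrt{p_a}|a\rangle|\psi_a\rangle$ with arbitrary garbage $\psi_a$. It describes every subroutine whose output register is measured. If the register is not measured, the output is a mixed state $\rho$, the distribution $p$ becomes its spectrum, and the vectors $|a\rangle$ become its unknown eigenbasis. This is the purified access of~\cite{gl20}. Garbage can make a problem much harder, although it does not for distinguishing two distributions~\cite{bel19}. We therefore consider two extreme models, one with arbitrary garbage and one with as little garbage as possible. They are defined in Section~\ref{sec:models}.

\paragraph{Generating Many Copies.}
The task is to output $\rho^{\otimes N}$ with small constant error. We show that, in both models, its query complexity is
\[
\Theta\Bigl(\sqrt{N\textstyle\sum_a\min\{d,Np_a\}}\Bigr)
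\]
for every dimension $d\ge2$, every $N$, and every spectrum $p$ specified up to a factor of 2. There are no logarithmic factors, and the size of the garbage does not enter. For states of rank $r$, the first $dr$ copies cost about one query each, and after that the total grows only as $\sqrt{drN}$.

We are not aware of previous work on this problem for mixed states. For pure states, $O(\sqrt{dN})$ queries are known to give $N$ copies when the oracle returns the amplitudes~\cite{ham22}, and $N$ additional copies when it reflects about the state~\cite{hllz26}. Both results are for $N\le d$, where the bound is at least one query per copy. Superreplication~\cite{dss15,cyh15} turns $T$ uses of a unitary into almost $T^2$ parallel uses on most inputs. There the dimension of the unitary is fixed, and in our setting it would include the garbage. Tomography with precision $\delta$ takes $\widetilde\Theta(dr/\delta)$ queries~\cite{acgn23}. For $N$ copies of an estimate to be close to $\rho^{\otimes N}$ one needs $\delta=O(1/\sqrt N)$, so this route costs $\widetilde\Omega(dr\sqrt N)$ queries. Cloning of mixed states without an oracle is studied in~\cite{fgss26,jso26}.

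Our result can be read as a converse to sample-to-query lifting~\cite{wz23,twz25}, which simulates $T$ queries with $O(T^2)$ copies. We simulate $\Omega(T^2/(dr))$ copies with $T$ queries. This speeds up every algorithm that uses substantially more than $dr$ copies, including algorithms with quantum output.

\paragraph{Techniques.}
The upper bound is a feasible solution to the adversary bound for state-generating oracles~\cite{bel15,bel19}. It rests on three observations.

First, many copies of a vector can be stored as a coherent state, and a known vector can be added to a coherent state for free. So only the difference between a purification of $\rho$ and an estimate of it has to be paid for. This is in the spirit of local asymptotic normality~\cite{kg09}, but involves no asymptotics.

Second, although the purification supplied by the oracle cannot be estimated, there is another one that can, except for a light part holding all the garbage.

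Third, this other purification is a non-linear function of the input, but the required matrix functions can be applied to $d^2$ well-spread particles for the price of $d$. Here we use a matrix-valued version of the identity with which~\cite{bel19} removes the dependence on the garbage. We combine it with exponentiation of a density matrix~\cite{lmr14} and linear combinations of unitaries~\cite{cw12}.

The estimate is obtained by measuring the output of the same algorithm at a coarser scale. Similar bootstrapping appears in~\cite{hkot23,hllz26}. The lower bound is an adversary argument~\cite{amb02} on a hypercube of states.

\section{Preliminaries}
We identify a vector $X\in\bC^d\otimes\cF$ with a $d\times\dim\cF$ matrix, so that its reduced state on $\bC^d$ is $XX^*$. For matrices, $\ip X{X'}=\tr X^*X'$, while $\fro X$ is the Frobenius norm and $\|X\|$ is the operator norm. As in~\cite{bel19}, $\boxplus$ stands for direct sum of vectors. We write $\rho+\eta$ for $\rho+\eta I$.

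An oracle \emph{generating} a unit vector $X$ is any unitary $O$ with $Oe_0=X$, where $e_0$ is a fixed unit vector orthogonal to $\bC^d\otimes\cF$. A query is a controlled application of $O$ or $O^*$. Only queries are counted, and we allow infinite-dimensional work-space. The latter is just a convenience. With measurements deferred, the state of an algorithm is a polynomial of bounded degree in the entries of $O$ and $O^*$, so it stays in a finite-dimensional subspace.

\begin{fact}[\cite{lat05}]\label{fact:random}
If a $d\times d$ matrix $G$ has independent centred entries with fourth moments $O(1)$, then $\mathbb E\|G\|=O(\sqrt d)$.
\end{fact}

\subsection{Adversary Bound}
Let $X$ range over some set of unit vectors in $\bC^d\otimes\cF$. We call an object \emph{fixed} if it does not depend on $X$. The following is the state-conversion form~\cite{lmrss11,bel15} of the optimisation problem used in~\cite{bel19}.

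\begin{defn}
Let $\xi_X$ and $\zeta_X$ be unit vectors. The conversion $\xi_X\mapsto\zeta_X$ has \emph{cost} at most $T$ if there are a Hilbert space $\cW$ and vectors $u_X\in\cW$ and $v_X\in\bC^d\otimes\cF\otimes\cW$ such that $\|u_X\|^2,\|v_X\|^2\le T$ and, for all $X$ and $X'$,
\begin{equation}\label{eqn:cost}
\ip{\xi_X}{\xi_{X'}}-\ip{\zeta_X}{\zeta_{X'}}
=\ip{v_X}{(X-X')\otimes u_{X'}}-\ip{(X-X')\otimes u_X}{v_{X'}}.
\end{equation}
If $\xi_X$ is fixed, we speak of the cost of \emph{generating} $\zeta_X$.
\end{defn}

A fixed isometry has cost zero. Costs add under composition, by taking direct sums of the solutions. Tensoring both $\xi_X$ and $\zeta_X$ with a unit vector $\chi_X$ does not increase the cost, since $u_X$ and $v_X$ can be tensored with it too.

\begin{thm}[\cite{bel15,by23}]\label{thm:adv}
Assume $\zeta_X$ can be generated at cost $T$. Then there is an algorithm that makes $O(1+T/\delta^2)$ queries to any oracle generating $X$ and ends within distance $\delta$ of $\zeta_X$.
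\end{thm}

As our sets of inputs are infinite, we include a proof in Appendix~\ref{app:adv}. We will obtain solutions to~\eqref{eqn:cost} by integrating along a path.

\begin{lem}\label{lem:path}
For $s\in[0,1]$, let $\xi_X(s)$ be unit vectors and $v_X(s)$ be vectors of norm at most $T$, both measurable in $s$. Assume that $\ip{\xi_X(s)}{\xi_{X'}(s)}$ is Lipschitz in $s$, and that its derivative equals
\[
\ip{v_X(s)}{(X-X')\otimes\xi_{X'}(s)}-\ip{(X-X')\otimes\xi_X(s)}{v_{X'}(s)}
\]
almost everywhere. Then $\xi_X(0)\mapsto\xi_X(1)$ has cost at most $T$.
\end{lem}

\begin{proof}
In~\eqref{eqn:cost}, use $\sqrt T\,\xi_X(\cdot)$ and $-v_X(\cdot)/\sqrt T$, viewed as square-integrable functions on $[0,1]$.
\end{proof}

\subsection{Coherent States}
For a vector $\phi$ of any norm, the \emph{coherent state} is the unit vector
\[
\coh(\phi)=e^{-\|\phi\|^2/2}\Bigl(1\boxplus\phi\boxplus\frac{\phi^{\otimes2}}{\sqrt{2!}}\boxplus\frac{\phi^{\otimes3}}{\sqrt{3!}}\boxplus\cdots\Bigr).
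\]
The tensor factors are called particles. We have
\begin{equation}\label{eqn:overlap}
\ip{\coh(\phi)}{\coh(\phi')}=\exp\bigl(\ip\phi{\phi'}-\tfrac12\|\phi\|^2-\tfrac12\|\phi'\|^2\bigr).
\end{equation}
We use the following standard properties, see, e.g.,~\cite{wee12}.
\begin{itemize}
\item[(C1)] For a fixed isometry $V$, a fixed isometry maps $\coh(\phi)$ to $\coh(V\phi)$. Also, $\coh(\phi\boxplus\phi')$ can be identified with $\coh(\phi)\otimes\coh(\phi')$.
\item[(C2)] For a fixed vector $\mu$, a fixed unitary maps $\coh(\phi)$ to $\coh(\phi+\mu)$ up to a phase.
\item[(C3)] If $\|\phi\|=1$, measuring the number of particles in $\coh(\sqrt n\,\phi)$ leaves $\phi^{\otimes k}$, where $k$ is Poisson with mean $n$.
\item[(C4)] In finite dimension, the heterodyne measurement of $\coh(\phi)$ returns $\phi+G$, where the entries of $G$ are independent standard complex Gaussians.
\item[(C5)] Let $a^*(\kappa)$ be the creation operator of a vector $\kappa$. The vector $a^*(\kappa)\coh(\phi)$ has squared norm $\|\kappa\|^2+|\ip\kappa\phi|^2$. Its inner product with $\coh(\phi')$ is $\ip\kappa{\phi'}\ip{\coh(\phi)}{\coh(\phi')}$.
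\end{itemize}

\section{Models}\label{sec:models}
Let $\rho$ be a state in dimension $d$ with eigenvalues $p_1\ge\dots\ge p_d$. We consider two ways of accessing it.
\begin{itemize}
\item[(A)] An arbitrary oracle generating an arbitrary $X\in\bC^d\otimes\cF$ with $XX^*=\rho$. That is,
\[
X=\sum_a\sqrt{p_a}\,|\varphi_a\rangle|\psi_a\rangle
\]
for unknown orthonormal systems $\varphi_a$ and $\psi_a$. The dimension of $\cF$ is finite and known, but query bounds must not depend on it.
\item[(B)] The same, with the promise that $\dim\cF$ is the rank of $\rho$, that $X$ is real, and that the oracle is the reflection $I-(e_0-X)(e_0-X)^*$.
\end{itemize}

Model (B) is a special case of model (A). Its oracle equals its own inverse, transpose and complex conjugate, so a lower bound in this model also covers algorithms with access to all of these.

Model (iv) of~\cite{bel19} is model (A) with the promise that $\rho$ is diagonal: copying $a$ into the garbage makes the vectors $\psi_a$ orthogonal. Our algorithm therefore works in that model as well. Our lower bound uses that the eigenbasis is unknown.

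\section{Generating Many Copies}
An algorithm \emph{generates $N$ copies with error $\eps$} if its output is within trace distance $\eps$ of $\rho^{\otimes N}$ for every allowed oracle. For a probability distribution $p$ on $\{1,\dots,d\}$, let
\[
D_N(p)=\sum_a\min\{d,Np_a\}.
\]
We write $D_N(\rho)$ when $p$ is the spectrum of $\rho$. Informally, this is the number of parameters of $\rho$ that $N$ copies can resolve. If $\rho$ has rank $r$, then $\min\{d,N\}\le D_N(\rho)\le\min\{dr,N\}$.

\begin{thm}\label{thm:main}
There is an absolute constant $\eps_0>0$ such that the following holds for each constant $\eps\in(0,\eps_0]$. Let $d\ge2$ and $N\ge1$, and let $p_1\ge\dots\ge p_d$ be any probability distribution. Assume the $a$-th largest eigenvalue of $\rho$ is promised to lie in $[p_a/2,2p_a]$ for all $a$. Then, in both models, the quantum query complexity of generating $N$ copies of $\rho$ with error $\eps$ is
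\[
\Theta\Bigl(\sqrt{N\,D_N(p)}\Bigr).
\]
If the only promise is that $\rho$ has rank at most $r$, where $r\le d$, it is $\Theta\bigl(\min\{N,\sqrt{drN}\}\bigr)$.
\end{thm}

\begin{cor}
Assume a task on states of rank at most $r$ can be performed using $S$ copies. Then it can be performed with $O(\sqrt{drS})$ queries, with an arbitrarily small constant increase in the error.
\end{cor}

For a decision problem with copy complexity $S$ and query complexity $Q$ in model (A), it is known that $S=O(Q^2)$~\cite[Theorem 1.5]{twz25}. Thus $Q$ always lies between $\Omega(\sqrt S)$ and $O(\sqrt{drS})$.

Theorem~\ref{thm:main} follows from an upper bound in model (A), Claim~\ref{clm:upper}, and a lower bound in model (B), Claim~\ref{clm:lower}. Indeed, the first promise gives $D_N(\rho)\le2D_N(p)$. The second gives $D_N(\rho)\le\min\{dr,N\}$, and this value is attained by the uniform distribution on $r$ elements. We begin with a warm-up that also supplies one step of the algorithm.

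\subsection{Copying the Whole State}

\begin{lem}\label{lem:affine}
Let $\phi_X=LX+\mu$ for a fixed linear map $L$ and a fixed vector $\mu$. Then $\coh(\phi_X)$ can be generated at cost $\frac12\sup_X\fro{L^*\phi_X}$.
\end{lem}

\begin{proof}
Take $\xi_X(s)=\coh(\sqrt s\,\phi_X)$. By~\eqref{eqn:overlap}, the inner products are $e^{sg}$, where
\[
g=\ip{\phi_X}{\phi_{X'}}-\tfrac12\|\phi_X\|^2-\tfrac12\|\phi_{X'}\|^2
=-\tfrac12\Bigl(\ip{L^*\phi_X}{X-X'}-\ip{X-X'}{L^*\phi_{X'}}\Bigr).
\]
Apply Lemma~\ref{lem:path} with $v_X(s)=-\frac12L^*\phi_X\otimes\xi_X(s)$.
\end{proof}

Suppose we know an estimate $M$ with $\fro{X-M}\le\delta$. The lemma generates $\coh(\sqrt N(X-M))$ at cost $N\delta/2$, and (C2) turns it into $\coh(\sqrt NX)$, which holds about $N$ copies of $X$. By (C4), a state of this size yields an estimate with $\delta\approx\sqrt{d\dim\cF/N}$. This suggests the complexity $\sqrt{Nd\dim\cF}$.

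The dependence on $\cF$ cannot be removed from this approach. By Theorem~\ref{thm:main} applied to the pure state $X$, generating $X^{\otimes N}$ takes $\Omega(N)$ queries once $\dim\cF\ge N$. We have to copy a different purification of $\rho$.

\subsection{Upper Bound in Model (A)}

\begin{clm}\label{clm:upper}
Given $N$, $\eps\in(0,1)$ and a number $D\ge D_N(\rho)$, one can generate $N$ copies of $\rho$ with error $\eps$ using $O(\sqrt{ND}/\eps^4)$ queries in model (A).
\end{clm}

For a parameter $\eta>0$, which will eventually be $d/N$, define
\begin{equation}\label{eqn:Y}
Z=\sqrt{\rho+\eta},\qquad Y_1=Z-\eta Z^{-1},\qquad Y_2=\sqrt\eta\,Z^{-1}X.
\end{equation}
Since $Y_1=\rho Z^{-1}$, we have
\[
Y_1Y_1^*+Y_2Y_2^*=(\rho^2+\eta\rho)(\rho+\eta)^{-1}=\rho .
\]
So $Y=Y_1\boxplus Y_2\in\bC^d\otimes(\bC^d\oplus\cF)$ is a purification of $\rho$. The part $Y_1$ does not depend on the garbage, and the part $Y_2$ has operator norm at most $\sqrt\eta$. We first show how to copy $Y$ given an estimate of $Z$, and then how to find the estimate.

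\paragraph{Admissible inputs.}
Fix a smooth $2\pi$-periodic function $h(x)=\sum_kh_ke^{\ii kx}$ that equals $x$ on $[-1,1]$. Define the absolute constants $C_0=\sum_k|h_k|(1+|k|)^2\ge1$ and $c=1/(16C_0)$.

Let $M$ be a fixed Hermitian $d\times d$ matrix, and let $r$ be a number, which plays the role of the rank. We call $X$ \emph{admissible} for $(M,\eta)$ if
\begin{equation}\label{eqn:admissible}
\|Z-M\|\le c\sqrt\eta\qquad\text{and}\qquad\tr\bigl(\rho(\rho+\eta)^{-1}\bigr)\le r.
\end{equation}
Up to and including Proposition~\ref{prp:generate}, $X$ ranges over the admissible inputs. We assume there are some, so all eigenvalues $m_i$ of $M$ are at least $\sqrt\eta/2$. We work in the eigenbasis of $M$. Let
\[
\Delta=(Z-M)/\sqrt\eta\qquad\text{and}\qquad B=\sqrt\eta\,M^{-1}.
\]
Then $\|\Delta\|\le c$, $\|B\|\le2$, and $M^{-1}Z=I+B\Delta$ has norm at most 2. Also $\|Z^{-1}X\|\le1$ and $\fro{Z^{-1}X}^2\le r$, hence
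\begin{equation}\label{eqn:MX}
\|M^{-1}X\|\le2\qquad\text{and}\qquad\fro{M^{-1}X}\le2\sqrt r.
\end{equation}

Let $\cJ$ be the inverse of the map $C\mapsto MC+CM$:
\[
\cJ(C)=\int_0^\infty e^{-sM}Ce^{-sM}\,ds,\qquad\text{that is,}\qquad\cJ(C)_{ij}=\frac{C_{ij}}{m_i+m_j}.
\]
The map $\sqrt\eta\,\cJ$ is the average of the maps $C\mapsto P_sCP_s$, with contractions $P_s=e^{-s(M-\sqrt\eta/2)}$, over the probability density $\sqrt\eta\,e^{-s\sqrt\eta}$. As the dimension is finite, it is a finite convex combination of such maps. In particular, $\|\cJ(C)\|\le\|C\|/\sqrt\eta$.

Expanding $(M+\sqrt\eta\,\Delta)^2=\rho+\eta$ and applying $\cJ$, we get
\begin{equation}\label{eqn:fixed}
\Delta=2cA-\sqrt\eta\,\cJ(\Delta^2),\qquad\text{where}\qquad A=\frac{\cJ(\rho+\eta-M^2)}{2c\sqrt\eta}.
\end{equation}
The matrix $A$ is Hermitian and is an affine function of $\rho$. By the first equality, $\|A\|\le(c+c^2)/(2c)\le1$.

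\paragraph{Words.}
A \emph{word} of length $k\ge0$ is a product
\[
V_ke^{\pm\ii A}V_{k-1}\cdots V_1e^{\pm\ii A}V_0
\]
with fixed signs and fixed $d\times d$ unitaries $V_l$. A matrix-valued function $R$ of $X$ has \emph{weight} at most $w$ if it is a countable combination $R=\sum_\omega\alpha_\omega U_\omega$ of words $U_\omega$ of lengths $k_\omega$, with fixed coefficients satisfying $\sum_\omega|\alpha_\omega|(1+k_\omega)^2\le w$.

Weight bounds the operator norm. It is countably subadditive, and it is submultiplicative because $1+k+k'\le(1+k)(1+k')$. A fixed contraction is an average of two unitaries, so it has weight at most 1. It follows that $\sqrt\eta\,\cJ$ does not increase weight.

\begin{lem}\label{lem:weight}
The function $\Delta$ has weight at most $1/4$, and $\Gamma=Z^{-1}M$ has weight at most 2.
\end{lem}

\begin{proof}
As $A=\sum_kh_ke^{\ii kA}$, the weight of $2cA$ is at most $2cC_0=1/8$. Let $\Delta_0=0$ and $\Delta_{l+1}=2cA-\sqrt\eta\,\cJ(\Delta_l^2)$. By induction, each $\Delta_l$ has weight at most $1/4$. The identity $P^2-Q^2=P(P-Q)+(P-Q)Q$ then shows that $\Delta_{l+1}-\Delta_l$ has weight at most $2^{-l}/8$. Together with~\eqref{eqn:fixed}, the same identity gives $\|\Delta_{l+1}-\Delta\|\le\frac12\|\Delta_l-\Delta\|$. Hence $\Delta=\sum_l(\Delta_{l+1}-\Delta_l)$ has weight at most $1/4$.

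Finally, $\Gamma=\sum_{l\ge0}(-B\Delta)^l$, and $B\Delta$ has weight at most $1/2$.
\end{proof}

\paragraph{Acting on all particles at once.}
The next lemma is the main step. The state in it may contain about $dt$ particles, but the cost is proportional only to $t$.

\begin{lem}\label{lem:batch}
Let $t\ge d$, and let $\Phi_X$ be matrices with $d$ rows and $\|\Phi_X\|^2\le t$. Let $R$ have weight at most 1. Then, for some unit vectors $\chi_X$, the conversion
\[
\coh(\Phi_X)\mapsto\coh(R\Phi_X)\otimes\chi_X
\]
has cost $O(t\sqrt{r/\eta})$.
\end{lem}

\begin{proof}
Write $R=\sum_\omega\alpha_\omega U_\omega$. We absorb the phases of the coefficients into the words, and add the words $I$ and $-I$ with equal coefficients. After that, $\alpha$ is a probability distribution with $\sum_\omega\alpha_\omega k_\omega\le\sum_\omega\alpha_\omega k_\omega^2\le1$.

Let $\sqrt\alpha$ be the unit vector with entries $\sqrt{\alpha_\omega}$. By (C1), we may start from $\coh(\sqrt\alpha\otimes\Phi_X)$. It suffices to reach the coherent state of $\sum_\omega\sqrt{\alpha_\omega}\,e_\omega\otimes U_\omega\Phi_X$. Indeed, the component of this vector along $\sqrt\alpha$ is $R\Phi_X$, and (C1) splits off the rest as $\chi_X$.

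We run all the words in parallel during the time interval $[0,1]$. In the word $U_\omega$, each exponential is applied at uniform speed in time $1/k_\omega$, and each fixed unitary is applied instantly. Let $\Phi_\omega=\Phi_\omega(s)$ be the image of $\Phi_X$ at time $s$, and let
\[
\phi=\sum_\omega\sqrt{\alpha_\omega}\,e_\omega\otimes\Phi_\omega\qquad\text{and}\qquad\xi_X(s)=\coh(\phi).
\]
Between the jumps, $\frac d{ds}\Phi_\omega=\ii\tau_\omega A\Phi_\omega$, where $\tau_\omega=\tau_\omega(s)=\pm k_\omega$. We use primes for the objects corresponding to $X'$. The jumps do not change $\ip\phi{\phi'}$, so this function is Lipschitz, and the norms of $\phi$ and $\phi'$ are constant. Let $\lambda=1/(2c\sqrt\eta)$. Almost everywhere,
\[
\frac d{ds}\ip\phi{\phi'}
=-\ii\sum_\omega\alpha_\omega\tau_\omega\tr\bigl(\Phi_\omega^*(A-A')\Phi'_\omega\bigr)
=-\ii\lambda\sum_\omega\alpha_\omega\tau_\omega\tr\bigl((\rho-\rho')\,\cJ(\Phi'_\omega\Phi_\omega^*)\bigr).
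\]
Now we substitute
\begin{equation}\label{eqn:trick}
\rho-\rho'=(X-X')X^*+X'(X-X')^*.
\end{equation}
The diagonal of~\eqref{eqn:trick} is the identity behind the algorithm of~\cite{bel19}. For $E\in\bC^d\otimes\cF$ and $\psi=\sum_\omega e_\omega\otimes\Psi_\omega$, define the bilinear form
\[
b_X(E,\psi)=-\ii\lambda\sum_\omega\sqrt{\alpha_\omega}\,\tau_\omega\tr\bigl(X^*\cJ(\Psi_\omega\Phi_\omega^*)E\bigr).
\]
Then
\begin{equation}\label{eqn:derivative}
\frac d{ds}\ip\phi{\phi'}=b_X(X-X',\phi')-\overline{b_{X'}(X-X',\phi)}.
\end{equation}

Let $E_j$ be an orthonormal basis of $\bC^d\otimes\cF$. Define vectors $\kappa_j$ by $\ip{\kappa_j}\psi=b_X(E_j,\psi)$, and put
\[
v_X(s)=\sum_jE_j\otimes a^*(\kappa_j)\,\xi_X(s).
\]
By (C5), we have $\ip{v_X}{E\otimes\xi_{X'}}=b_X(E,\phi')\ip{\xi_X}{\xi_{X'}}$. By~\eqref{eqn:overlap} and~\eqref{eqn:derivative}, the derivative of $\ip{\xi_X}{\xi_{X'}}$ thus has the form required in Lemma~\ref{lem:path}. It remains to bound
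\begin{equation}\label{eqn:vnorm}
\|v_X(s)\|^2=\sum_j\|\kappa_j\|^2+\sum_j|b_X(E_j,\phi)|^2 .
\end{equation}

For the first sum, let $\Psi_\omega$ range over the matrix units $e_ie_l^*$. The matrix $e_ie_l^*\Phi_\omega^*$ is supported on row $i$, and $\cJ$ divides each of its entries by at least $m_i$. Hence
\[
\sum_j\|\kappa_j\|^2
=\lambda^2\sum_\omega\alpha_\omega\tau_\omega^2\sum_{i,l}\fro{X^*\cJ(e_ie_l^*\Phi_\omega^*)}^2
\le\lambda^2\sum_\omega\alpha_\omega k_\omega^2\sum_{i,l}\frac{\|X^*e_i\|^2}{m_i^2}\,\|\Phi_\omega e_l\|^2 .
\]
The inner sum is $\fro{M^{-1}X}^2\fro{\Phi_\omega}^2\le4r\cdot dt$. So the first sum in~\eqref{eqn:vnorm} is at most $4\lambda^2rt^2$.

The second sum equals $\lambda^2\fro{X^*\cJ(C)}^2$, where $C=\sum_\omega\alpha_\omega\tau_\omega\Phi_\omega\Phi_\omega^*$ satisfies $\|C\|\le t$. Let $\Pi$ project onto the coordinates with $m_i>2\sqrt\eta$. By Weyl's inequality, $Z$ has at least $\operatorname{rank}\Pi$ eigenvalues above $(2-c)\sqrt\eta$, so $\rho$ has at least as many eigenvalues above $\eta$. Each of them contributes at least $1/2$ to the trace in~\eqref{eqn:admissible}, hence $\operatorname{rank}\Pi\le2r$. The entries of $M\cJ(C)$ do not exceed those of $C$ in absolute value. Using~\eqref{eqn:MX}, we get
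\begin{align*}
\fro{X^*\Pi\cJ(C)}&\le\|M^{-1}X\|\;\fro{\Pi M\cJ(C)}\le2\fro{\Pi C}\le2\sqrt{2r}\,t,\\
\fro{X^*(I-\Pi)\cJ(C)}&\le\fro{(I-\Pi)X}\;\|\cJ(C)\|\le4\sqrt{\eta r}\cdot t/\sqrt\eta=4\sqrt r\,t.
\end{align*}
Altogether, $\|v_X(s)\|=O(\lambda t\sqrt r)$, as required.
\end{proof}

\begin{prp}\label{prp:generate}
For $n\ge d/\eta$, each of the states $\coh(\sqrt n\,Z)$ and $\coh(\sqrt n\,Y)$, tensored with some unit vector depending on $X$, can be generated at cost $O(n\sqrt{\eta r})$.
\end{prp}

\begin{proof}
As $\sqrt\eta\,Z^{-1}=\Gamma B$, the matrices in~\eqref{eqn:Y} are
\[
Z=M+\sqrt\eta\,\Delta,\qquad Y_1=M+\sqrt\eta\,(\Delta-\Gamma B),\qquad Y_2=\Gamma BX.
\]
By Lemma~\ref{lem:weight}, both $Z$ and $Y_1$ have the form $M+5\sqrt\eta\,R$ with $R$ of weight at most 1. For either of them, apply Lemma~\ref{lem:batch} with $t=25n\eta$ to the fixed state $\coh(5\sqrt{n\eta}\,I)$, and then add $\sqrt n\,M$ using (C2).

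For $Y_2$, first generate $\coh(2\sqrt n\,BX)$. By Lemma~\ref{lem:affine} and~\eqref{eqn:MX}, this costs at most $2n\sup_X\fro{B^2X}\le8n\sqrt{\eta r}$. Also by~\eqref{eqn:MX}, $\|2\sqrt n\,BX\|^2\le16n\eta$. So we can apply Lemma~\ref{lem:batch} with $t=16n\eta$ and $R=\Gamma/2$.

Finally, $\coh(\sqrt n\,Y)=\coh(\sqrt n\,Y_1)\otimes\coh(\sqrt n\,Y_2)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:upper}]
If $N\le d$, then $D\ge N$, and we call the oracle $N$ times. Assume $N>d$, and let
\[
r=\frac Dd\ge1,\qquad\theta=\Bigl(\frac{1+c}{1+c/2}\Bigr)^2,\qquad\eta_j=\theta^j\,\frac dN,\qquad Z_j=\sqrt{\rho+\eta_j}.
\]
The second condition in~\eqref{eqn:admissible} holds for all $j\ge0$. Indeed, if $p$ is the spectrum of $\rho$, then
\[
\sum_a\frac{p_a}{p_a+\eta_j}\le\sum_a\min\Bigl\{1,\frac{Np_a}d\Bigr\}\le r.
\]
We find estimates $M_j$ with $\|Z_j-M_j\|\le c\sqrt{\eta_j}$ for decreasing $j$. Let $J$ be the least index with $\eta_J\ge1/(2c)$. We can take $M_J=\sqrt{\eta_J}\,I$, since $\|Z_J-M_J\|\le1/(2\sqrt{\eta_J})$.

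Assume we have a correct $M_j$ with $j\ge1$. Let $\delta_j=\eps/(12j^2)$ and $n_j=C_1d/(\delta_j^2\eta_j)$, where $C_1$ is a large constant. Using Proposition~\ref{prp:generate} and Theorem~\ref{thm:adv}, generate $\coh(\sqrt{n_j}\,Z_j)$ with error $\delta_j$. Measure it as in (C4), divide the outcome by $\sqrt{n_j}$, and take the Hermitian part. Round it to rational entries with error at most $\frac c4\sqrt{\eta_j}$ in operator norm, and call the result $M_{j-1}$. By Fact~\ref{fact:random} and Markov's inequality, $\|Z_j-M_{j-1}\|\le\frac c2\sqrt{\eta_j}$ except with probability $2\delta_j$. In that case, since $\|Z_j-Z_{j-1}\|\le\sqrt{\eta_j}-\sqrt{\eta_{j-1}}$,
\[
\|Z_{j-1}-M_{j-1}\|\le(1+c/2)\sqrt{\eta_j}-\sqrt{\eta_{j-1}}=c\sqrt{\eta_{j-1}}.
\]

Thus $M_0$ is correct except with probability $\sum_j2\delta_j<\eps/3$. Each stage is given a number of queries that is set in advance, whether or not its estimate is correct. In total, this is
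\[
O\Bigl(\sum_{j=1}^J\frac{n_j\sqrt{\eta_jr}}{\delta_j^2}\Bigr)
=O\Bigl(\frac{\sqrt{Ndr}}{\eps^4}\sum_{j\ge1}j^8\theta^{-j/2}\Bigr)
=O\Bigl(\frac{\sqrt{ND}}{\eps^4}\Bigr).
\]

Now use $(M_0,\eta_0)$ to generate $\coh(\sqrt n\,Y)$ with error $\eps/3$, where $n=12N/\eps$. This takes $O(\sqrt{ND}/\eps^3)$ queries. Measure the number of particles. By (C3) and Chebyshev's inequality, the exact state leaves at least $N$ copies of $Y$ except with probability $4/n\le\eps/3$. We output the first registers of $N$ of them.
\end{proof}

\subsection{Lower Bound in Model (B)}

\begin{clm}\label{clm:lower}
There is an absolute constant $\eps_0>0$ such that, under the first promise of Theorem~\ref{thm:main}, generating $N$ copies with error $\eps_0$ takes $\Omega\bigl(\sqrt{ND_N(p)}\bigr)$ queries in model (B).
\end{clm}

Write $D=D_N(p)$. We hide $\Omega(D)$ bits in the state so that $N$ copies reveal something about most of them, while each bit moves the purification by only $O(1/\sqrt N)$.

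\paragraph{The inputs.}
Let $\Lambda$ be the diagonal matrix with entries $\sqrt{p_a}$, and let $\Lambda^+$ be its pseudoinverse. Give each position $(a,b)$ with $a>b$ and $p_b>0$ the mass $w_b^2=\min\{1/N,\,p_b/d\}$. By Chebyshev's sum inequality, the total mass is
\[
\sum_b(d-b)\,\frac{\min\{d,Np_b\}}{Nd}\ge\frac{d-1}2\cdot\frac D{Nd}\ge\frac D{4N}\ge\frac1{4N}.
\]
Greedily form disjoint groups of positions, each of mass between $1/(4N)$ and $5/(4N)$, until less than $1/(4N)$ is left. The number $m$ of groups satisfies $m\ge1$ and $5m+1\ge D$, so $m\ge D/6$.

Let $F_j$ be the matrix with entries $g_{ab}w_b$ on the $j$-th group and zeroes elsewhere. The signs $g_{ab}=\pm1$ and a constant $\sigma\in(0,1/2]$ will be chosen shortly. For $z\in\{\pm1\}^m$, define
\[
X_z=\nu\Bigl(\Lambda+\sigma\sum_jz_jF_j\Bigr)=\nu(I+G_z)\Lambda,\qquad\text{where}\qquad G_z=\sigma\sum_jz_jF_j\Lambda^+ .
\]
The supports of the summands are disjoint, and the total mass is at most 1. So the normalising factor $\nu$ does not depend on $z$, and $4/5\le\nu^2\le1$. After the zero columns are deleted, $X_z$ is an input in model (B).

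Call $z$ \emph{good} if $\|G_z\|\le1/10$. For good $z$, the $a$-th singular value of $X_z$ lies between $0.9\nu\sqrt{p_a}$ and $1.1\nu\sqrt{p_a}$, so $\rho_z=X_zX_z^*$ satisfies the promise. If the signs $g_{ab}$ are uniformly random, the entries of $G_z$ are independent, centred, and bounded by $\sigma/\sqrt d$. By Fact~\ref{fact:random} and Markov's inequality, for a small enough absolute constant $\sigma$, each $z$ is good with probability at least $3/4$. Fix the signs so that at least $3/4$ of all $z$ are good. Let $z^j$ be $z$ with the $j$-th entry flipped. Then both $z$ and $z^j$ are good for at least half of the pairs $(z,j)$.

\paragraph{What the copies reveal.}
Consider such a pair. Let $F=F_j$ and $G=(G_z+G_{z^j})/2$. Then $\|G\|\le1/10$ and $\sigma\|F\Lambda^+\|\le1/10$, and the two inputs are $X_\pm=\nu\bigl((I+G)\Lambda\pm\sigma F\bigr)$. Define the Hermitian matrices
\[
K_0=F\Lambda^++\Lambda^+F^*\qquad\text{and}\qquad K=(I+G^*)^{-1}K_0(I+G)^{-1}.
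\]
We have $K_0\Lambda=F+\Lambda^+F^*\Lambda$. The second term is strictly upper triangular, and its entries do not exceed those of $F^*$ in absolute value, because $p$ is non-increasing. Hence $\ip{K_0\Lambda}F=\fro F^2$ and $\fro{K_0\Lambda}\le\sqrt2\fro F$. As $\|(I+G)^{-1}-I\|\le1/9$ and $\sigma\|K_0\|\le1/5$, we get
\begin{align*}
\tr K(\rho_+-\rho_-)&=4\nu^2\sigma\ip{K_0\Lambda}{(I+G)^{-1}F}\ge3\nu^2\sigma\fro F^2,\\
\fro{KX_\pm}&\le\tfrac{10}9\bigl(\sqrt2+\tfrac29\bigr)\nu\fro F\le2\nu\fro F.
\end{align*}
Let $P_\pm$ be the distribution of the outcome when the observable $K$ is measured on $\rho_\pm$. Recall that $\dH(P_+,P_-)^2=\frac12\sum_x\bigl(\sqrt{P_+(x)}-\sqrt{P_-(x)}\bigr)^2$. By the Cauchy--Schwarz inequality,
\[
\tr K(\rho_+-\rho_-)=\sum_xx\bigl(P_+(x)-P_-(x)\bigr)\le\sqrt2\,\dH(P_+,P_-)\bigl(\fro{KX_+}+\fro{KX_-}\bigr).
\]
Since $\fro F\ge1/(2\sqrt N)$, this gives $\dH(P_+,P_-)\ge\sigma/(5\sqrt N)$. The trace distance between $\rho_+^{\otimes N}$ and $\rho_-^{\otimes N}$ is therefore at least
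\[
1-\bigl(1-\dH(P_+,P_-)^2\bigr)^N\ge\gamma,\qquad\text{where }\gamma=1-e^{-\sigma^2/25}.
\]
We set $\eps_0=\gamma/4$.

\paragraph{What a query reveals.}
Let $\psi_z$ be the state of the algorithm, with measurements deferred, on the oracle $O_z=I-y_zy_z^*$, where $y_z=e_0-X_z$. Consider the progress function
\[
W=\mathbb E_z\sum_j\operatorname{Re}\ip{\psi_z}{\psi_{z^j}}.
\]
Initially, $W=m$. At the end, for at least half of the pairs $(z,j)$, the two outputs are at trace distance at least $\gamma/2$, so that $|\ip{\psi_z}{\psi_{z^j}}|\le1-\gamma^2/8$. Thus $W$ drops by at least $m\gamma^2/16$.

Only queries change $W$. In the following we omit the identity on the work-space, and restrict to the subspace where the query is switched on. A query changes $\ip{\psi_z}{\psi_{z^j}}$ by $\ip{O_z\psi_z}{(O_{z^j}-O_z)\psi_{z^j}}$, and
\[
O_{z^j}-O_z=(y_z-y_{z^j})\,y_{z^j}^*+y_z\,(y_z-y_{z^j})^*.
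\]
Here $\|y_z\|=\sqrt2$. The vector $y_z-y_{z^j}$ has norm at most $2/\sqrt N$ and is a multiple of the unit vector $f_j=F_j/\fro{F_j}$. So the change is at most
\[
2\sqrt{2/N}\,\bigl(\|f_j^*O_z\psi_z\|+\|f_j^*\psi_{z^j}\|\bigr).
\]
The vectors $f_j$ are orthonormal, hence $\sum_j\|f_j^*\psi\|\le\sqrt m$ whenever $\|\psi\|\le1$. We sum over $j$ and average over $z$, replacing $z^j$ by $z$ in the second term. This shows that one query changes $W$ by at most $4\sqrt{2m/N}$. The number of queries is therefore $\Omega(\sqrt{mN})=\Omega(\sqrt{ND})$, which proves Claim~\ref{clm:lower}.

\section{Summary and Future Work}
We determined, up to a constant factor and for every spectrum, the number of queries needed to generate $N$ copies of a mixed state. It is the geometric mean of $N$ and the number $D_N$ of parameters these copies can resolve, and it is the same with minimal and with arbitrary garbage.

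Several questions remain. Our dependence on the error is polynomial, and we do not know whether it can be made logarithmic with no other loss. We counted only queries, so it would be useful to have an implementation with few gates. Finally, one can ask the same question for subroutines that take an input: how many calls to a dilation of a channel, with arbitrary garbage, are needed to simulate $N$ parallel uses of the channel on typical inputs?

\appendix
\section{Proof of Theorem~\ref{thm:adv}}\label{app:adv}
We follow the catalyst construction of~\cite{by23}. Let $O$ be any oracle generating $X$. Write $u$, $v$ and $\zeta$ for $u_X$, $v_X$ and $\zeta_X$, and write $O$ for $O\otimes I_{\cW}$. Let $\xi$ be the fixed initial vector. Define
\[
x=e_0\otimes u,\qquad w=\frac{(x+O^*v)\boxplus(Ox-v)}{\sqrt2},\qquad Q=O\oplus O^*.
\]
Then $\|w\|^2=\|u\|^2+\|v\|^2\le2T$, and $Q$ takes two queries. Let primes refer to a second oracle $O'$, generating $X'$. Expanding the inner products and using~\eqref{eqn:cost}, we get
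\begin{align*}
\ip w{w'}-\ip{Qw}{Q'w'}
&=\ip{O^*v}{x'}-\ip v{O'x'}-\ip{Ox}{v'}+\ip x{(O')^*v'}\\
&=\ip v{(X-X')\otimes u'}-\ip{(X-X')\otimes u}{v'}=1-\ip\zeta{\zeta'}.
\end{align*}
Thus the families $\xi\boxplus Qw$ and $\zeta\boxplus w$, indexed by the oracles, have the same Gram matrix. So a single isometry maps the first family onto the second. After enlarging the space, it extends to a unitary $U$ that does not depend on the oracle.

Let $k=1+\lceil8T/\delta^2\rceil$, and consider the vector $(\xi\boxplus\dots\boxplus\xi\boxplus w)/\sqrt k$ with $k$ copies of $\xi$. For $j=1,\dots,k$, apply $Q$ to the last summand, and then apply $U$ to the $j$-th and the last summands. The result is $(\zeta\boxplus\dots\boxplus\zeta\boxplus w)/\sqrt k$.

The algorithm performs these steps on the fixed unit vector $(\xi\boxplus\dots\boxplus\xi\boxplus0)/\sqrt k$. It makes $2k$ queries and ends within distance $2\|w\|/\sqrt k\le\delta$ of $(\zeta\boxplus\dots\boxplus\zeta\boxplus0)/\sqrt k$, which a fixed unitary maps to $\zeta$. \qed

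\end{document}
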